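# THE FIRST-ORDER THEORY OF THE $\mathcal{EL}$ SUBSUMPTION HIERARCHY: A DECIDABILITY DICHOTOMY FOR GENERAL TBOXES

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

For a general $\mathcal{EL}$ TBox over a finite signature, we study the first-order theory of the concept descriptions ordered by subsumption. We prove that it is decidable if, and only if, the TBox has finite breadth, that is, every conjunction is equivalent to a subconjunction of bounded length. In that case the whole algebra of concept descriptions is automatic. The theory is equivalent to true arithmetic whenever there are at least two role names and no least concept description, and also for the empty TBox over a role name and at least one further symbol. For cycle-restricted TBoxes we obtain an effective trichotomy: the theory is decidable, or undecidable but computable from $\emptyset''$, or equivalent to true arithmetic. All three cases occur.

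# 1. INTRODUCTION

*Description Logics* are languages for representing terminological knowledge and drawing conclusions from it. Their basic inference is subsumption, which in $\mathcal{EL}$ can be decided in polynomial time even with respect to a general TBox (Baader, Brandt, and Lutz, 2005). Many other inferences quantify over concept descriptions. Least common subsumers, most general differences, neighbors, and unifiers are all specified by first-order formulas that range over the subsumption hierarchy, and so far each has needed an algorithm of its own.

Kriegel (2019, 2021) explored this hierarchy as an ordered set. He showed that without a TBox it is a distributive, graded lattice, and that a general TBox can destroy neighbors. He asked how their existence can then be decided. He also found a threshold: the rank of $\exists r^n.(A_1\sqcap\dots\sqcap A_k)$ grows linearly in $n$ for $k\le2$, but non-elementarily for $k\geq3$.

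In this document, we determine the TBoxes for which *all* first-order questions about the hierarchy are decidable. Kriegel's threshold is the key to the answer. Throughout, the signature is finite.

1. For every TBox, the first-order theory of subsumption is decidable exactly if the TBox has finite breadth. It then stays decidable when the concept constructors are added (Theorema 3.5.1). The condition is restrictive, but there are infinite hierarchies that satisfy it.
2. Suppose that, for some $C$, the concept descriptions not subsumed by $C$ have no common subsumee. Then the theory is equivalent to true arithmetic (Theorema 4.1.3). If, in addition, each concept description has only finitely many subsumers, then every arithmetical relation is definable from the constructors (Propositio 4.2.1).
3. For cycle-restricted TBoxes there is exactly one further case, in which the theory is undecidable but computable from $\emptyset''$. One can decide which case applies (Section 5).

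Earlier work on $\mathcal{EL}$ concerns existential fragments of these theories. Without a TBox, unification is **NP**-complete (Baader and Morawska, 2010), and so is dismatching (Baader, Borgwardt, and Morawska, 2016). The closest results on full first-order theories concern other structures: undecidability is known for term algebras with an associative-commutative symbol (Treinen, 1992), for the homomorphism order of labelled forests (Kudinov and Selivanov, 2007), and for Young's lattice (Wires, 2022). We are not aware of an earlier classification over all TBoxes.

# 2. THE DESCRIPTION LOGIC $\mathcal{EL}$ AND ITS HIERARCHIES

## 2.1. CONCEPT DESCRIPTIONS AND THEIR THEORIES

Fix a finite signature $\Sigma=\Sigma_\mathsf C\uplus\Sigma_\mathsf R$. *Concept descriptions* are built from $\top$ and the concept names by $\sqcap$ and $\exists r.$, with the usual semantics. Fix a *TBox* $\mathcal T$, that is, a finite set of concept inclusions over $\Sigma$. The symbols $\sqsubseteq$, $\sqsubset$, and $\equiv$ denote subsumption, strict subsumption, and equivalence with respect to $\mathcal T$.

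Let $L$ be the set of equivalence classes. We simply call these *concepts*, and we do not distinguish them from their representatives. The *hierarchy* and the *algebra* of $\mathcal T$ are

$$\mathbb H_\mathcal T:=(L,\sqsubseteq),\qquad \mathbb A_\mathcal T:=(L,\sqsubseteq,\sqcap,\top,(\exists r.)_{r\in\Sigma_\mathsf R},(A)_{A\in\Sigma_\mathsf C}).$$

Both are computable structures. For each $n$, only finitely many concepts have a representative of role depth at most $n$.

The *description tree* of a concept description has a root labelled with the top-level concept names, and an $r$-edge to the tree of $Y$ for each top-level conjunct $\exists r.Y$. The description is *$B$-thin* if this tree has at most $B$ nodes on each level.

A structure is *automatic* if its elements can be named by the words of a regular language so that equality, the relations, and the graphs of the operations are recognized by finite automata reading padded words synchronously. Its first-order theory is then decidable, uniformly in the automata (Khoussainov and Nerode, 1995; Blumensath and Grädel, 2000).

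## 2.2. ORDERED SETS

Let $(P,\sqsubseteq)$ be a poset. A *filter* is an upward closed subset, an *ideal* is a downward closed subset, and ${\downarrow}x:=\{y\mid y\sqsubseteq x\}$. The *width* is the supremum of the sizes of antichains. A poset of finite width $w$, even an infinite one, is a union of $w$ chains (Dilworth, 1950).

Write $\langle X\rangle$ for the filter generated by a finite set $X$. Let $\mathsf{Fin}(P)$ be the set of these filters, ordered by *reverse* inclusion. Thus $\langle X\rangle\sqsubseteq\langle Y\rangle$ if, and only if, each $y\in Y$ is above some $x\in X$. Put $P^+:=\mathsf{Fin}(P)\setminus\{\emptyset\}$. Then $P$ embeds into $P^+$, and an embedding of $P$ into $Q$ induces one of $P^+$ into $Q^+$.

An element is *irreducible* if it is neither greatest nor the infimum of two strictly greater elements. The irreducibles of $\mathsf{Fin}(P)$ are the filters $\langle x\rangle$, and they form a copy of $P$. Each element of $\mathsf{Fin}(P)$ *codes* the finite antichain of the minimal irreducibles above it, and every finite antichain has a code. Hence first-order logic over $\mathsf{Fin}(P)$ can quantify over the elements and the finite antichains of $P$.

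**Definitio 2.2.1.** A poset is *narrow* if each element is incomparable with at most one other element. △

**Lemma 2.2.2.** *For every $w$ there is some $K\ge1$ such that $K$ applications of $(\cdot)^+$ turn every poset that is not narrow into a poset of width greater than $w$.*

*Approbatio.* Write $\mathbf m+\mathbf n$ for two mutually incomparable chains with $m$ and $n$ elements. A poset that is not narrow contains $\mathbf1+\mathbf2$ or an antichain of size 3. It therefore suffices to follow these two patterns.

1. Let $a$ be incomparable with $c\sqsubset b$. Put $u:=\langle a\rangle$, $v:=\langle b\rangle$, $x:=\langle a,b\rangle$, and $y:=\langle c\rangle$. Their only comparabilities are $x\sqsubset u$, $x\sqsubset v$, and $y\sqsubset v$. One step later, $\langle y\rangle$ and $\langle x\rangle\sqsubset\langle u,v\rangle\sqsubset\langle u\rangle$ form $\mathbf1+\mathbf3$.
2. If $a$ is incomparable with $b_3\sqsubset b_2\sqsubset b_1$, then $\langle a,b_1\rangle\sqsubset\langle a\rangle$ and $\langle b_3\rangle\sqsubset\langle b_2\rangle$ form $\mathbf2+\mathbf2$.
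3. Mutually incomparable chains $a_2\sqsubset a_1$ and $b_2\sqsubset b_1$ yield the antichain $\langle a_2\rangle,\langle a_1,b_1\rangle,\langle b_2\rangle$.
4. An antichain $a,b,c$ yields, after two steps, the antichain $\langle\langle a,b\rangle\rangle$, $\langle\langle a,c\rangle\rangle$, $\langle\langle b,c\rangle\rangle$, $\langle\langle a\rangle,\langle b\rangle,\langle c\rangle\rangle$.
5. An antichain of size $m\ge4$ yields one of size $\binom m2>m$. □

The last two steps are essentially those of Kriegel (2019, Section 4.5.1). The first three trace a familiar sequence of minuscule posets (Proctor, 1984).

## 2.3. TYPES AND NORMAL FORMS

Let $S$ consist of the subconcepts of $\mathcal T$ and all concept names. The *type* of $C$ is $\mathsf{tp}(C):=\{E\in S\mid C\sqsubseteq E\}$. For a type $t$, let $\hat t$ be the conjunction of its members, and let $L_t$ be the set of concepts of type $t$. Note that $S$ is itself a type, with $L_S={\downarrow}\hat S$.

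**Definitio 2.3.1.** An *edge* is a pair $a=(r,Y)\in\Sigma_\mathsf R\times L$. We call $Y$ its *filler* and write $\exists a$ for $\exists r.Y$. Put $(r,Y)\sqsubseteq(s,Z)$ if $r=s$ and $Y\sqsubseteq Z$.

A type $t$ *admits* $(r,Y)$ if it contains every $\exists r.E\in S$ with $Y\sqsubseteq E$. It *absorbs* $(r,Y)$ if it contains some $\exists r.E$ with $E\sqsubseteq Y$. Let $Q_t$ be the poset of edges that $t$ admits but does not absorb. △

The next lemma is a form of the standard canonical-model argument, cf. Lutz and Wolter (2010).

**Lemma 2.3.2.** *Let the type $t$ admit $a_1,\dots,a_m$, and let $C:=\hat t\sqcap\exists a_1\sqcap\dots\sqcap\exists a_m$. Then $\mathsf{tp}(C)=t$. Furthermore, $C\sqsubseteq\exists b$ if, and only if, $t$ absorbs $b$ or $a_i\sqsubseteq b$ for some $i$.*

*Approbatio.* Let $\mathcal U$ be the interpretation with domain $L$ in which $X\in A^\mathcal U$ means $X\sqsubseteq A$, and $(X,Y)\in r^\mathcal U$ means $X\sqsubseteq\exists r.Y$. By induction on $Z$, we have $X\in Z^\mathcal U$ exactly if $X\sqsubseteq Z$. So $\mathcal U$ is a model of $\mathcal T$.

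Add an object $\delta$ that carries the concept names in $t$. Give it an $r$-successor $E$ for each $\exists r.E\in t$, and an $r$-successor $Y$ for each $a_i=(r,Y)$. By induction, $\delta$ satisfies $E\in S$ exactly if $E\in t$; the step for existential restrictions uses that $t$ admits the $a_i$. We therefore still have a model of $\mathcal T$, and $\delta$ satisfies $C$. This gives $\mathsf{tp}(C)\subseteq t$ and the *only if* direction. The converse statements are immediate. □

Every concept description $C$ is equivalent to one of this form, where $t=\mathsf{tp}(C)$ and the $\exists a_i$ are its top-level restrictions. It follows that $\mathsf{tp}(C)$ is the least type that contains the top-level concept names and admits the top-level edges. In particular, it depends on the fillers only through their types.

For $C\in L_t$, put

$$\Phi(C):=\{a\in Q_t\mid C\sqsubseteq\exists a\},\qquad R(C):=Q_t\setminus\Phi(C),\qquad D(C):=L_t\cap{\downarrow}C.$$

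By Lemma 2.3.2, $\Phi(C)$ is generated by those top-level edges of any representative that lie in $Q_t$. We obtain the following.

**Corollarium 2.3.3.** *Each $L_t$ is closed under $\sqcap$, and $\Phi$ is an isomorphism from $L_t$ onto $\mathsf{Fin}(Q_t)$.* □

The minimal elements of $\Phi(C)$ are the *essential edges* of $C$, and their fillers are its *children*. Essential edges occur on the top level of every representative. Hence repeatedly passing to children yields a finite tree, the *normal form* of $C$. Attaching $\hat t$ to each node of type $t$ turns it into a representative of $C$.

**Lemma 2.3.4.** *Let $C\in L_t$.*

1. *$R(C)$ is an ideal of $Q_t$, and $D(C)\cong\mathsf{Fin}(R(C))$. Each $a\in R(C)$ is an essential edge of $C\sqcap\exists a\in D(C)$.*
2. *If $(r,Y)\in Q_t$, then $\{r\}\times D(Y)\subseteq Q_t$.*
3. *If $(r,Y)$ is an essential edge of $C$, then $\{r\}\times(D(Y)\setminus\{Y\})\subseteq R(C)$. Hence $R(Y)^+$ embeds into $R(C)$.*

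*Approbatio.* Statement 1 follows from Corollarium 2.3.3; the isomorphism is $X\mapsto\Phi(X)\cap R(C)$. For Statement 2, admission depends only on the type of the filler, and the absorbed edges form a filter. Statement 3 follows from the first two and the minimality of $(r,Y)$. □

Two more consequences of Lemma 2.3.2 will be useful. First, let $Z^\circ$ be the conjunction of $\hat S$ and all children of $Z$. Then

$$Z\sqsubseteq\exists r.X\quad\text{implies}\quad Z^\circ\sqsubseteq X.\tag{1}$$

Second, call $X$ *large* if no $E\in S$ satisfies $E\sqsubseteq X$. No type absorbs an edge with a large filler. If $X$ is large, then so are its subsumees. So is $\exists r.X$, because each $E\in S$ is equivalent to $\hat t$ for $t=\mathsf{tp}(E)$.

# 3. THE DECISION PROBLEM FOR GENERAL TBOXES

## 3.1. BREADTH

**Definitio 3.1.1.** $\mathcal T$ has *finite breadth* if there is some $b$ such that every conjunction $C_1\sqcap\dots\sqcap C_m$ is equivalent to the conjunction of at most $b$ of the $C_i$. △

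Each concept determines a class of pointed models of $\mathcal T$. The *VC dimension* of $\mathcal T$ is the Vapnik–Chervonenkis dimension of this family of classes.

**Lemma 3.1.2.** *The following are equivalent: $\mathcal T$ has finite breadth; every $Q_t$ has finite width; $\mathcal T$ has finite VC dimension.*

*Approbatio.* Let $a_1,\dots,a_m$ be an antichain in $Q_t$, and put $C_i:=\hat t\sqcap\exists a_i$. No conjunct of $C_1\sqcap\dots\sqcap C_m$ can be omitted. Moreover, the subconjunctions shatter the $m$ objects $\bigsqcap_{j\ne i}C_j$ of the model $\mathcal U$. So infinite width makes both the breadth and the VC dimension infinite.

Now let all widths be at most $w$, and let $C=C_1\sqcap\dots\sqcap C_m$. For each essential edge of $C$, select some $C_i$ in which it occurs on the top level. For each $E\in S$ that subsumes some $C_i$, select one such $C_i$. The type of the selected conjunction $C'$ includes every $\mathsf{tp}(C_i)$. It thus contains the top-level names of $C$ and admits its top-level edges, so it equals $\mathsf{tp}(C)$. Corollarium 2.3.3 gives $C'\equiv C$, and we used at most $w+|S|$ conjuncts.

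Finally, cover each $Q_t$ by $w$ chains. A concept of type $t$ is the conjunction of $\hat t$ and at most one restriction from each chain. Hence concepts cut out at most $2^{|S|}(m+1)^w$ subsets of any $m$ pointed models, which bounds the VC dimension. □

## 3.2. THIN REPRESENTATIVES

Finite breadth bounds the branching at each node of a normal form. This alone would allow exponentially many nodes per level. We show that their number is in fact bounded.

**Propositio 3.2.1.** *If $\mathcal T$ has finite breadth, then there is some $B$ such that every concept has a $B$-thin representative.*

*Approbatio.* Let $w\geq1$ bound the widths of the $Q_t$, and choose $K$ by Lemma 2.2.2. Let $N_0:=L$, and let $N_{k+1}$ consist of the children of the members of $N_k$. Then $N_{k+1}\subseteq N_k$. By induction and Lemma 2.3.4, $X\in N_k$ implies $D(X)\subseteq N_k$.

For $X\in N_K$, the poset $R(X)$ is narrow. Otherwise, $K$ applications of Lemma 2.3.4(3) would produce an antichain of size greater than $w$ in some $Q_t$.

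The members of $N_K$ are fillers of edges in the finitely many $Q_t$, so $N_K$ has finite width. Partition it into finitely many chains, each within one type. For such a chain $\Gamma$ of type $t$, put

$$R_\Gamma:=\bigcup\{R(G)\mid G\in\Gamma\}.$$

This is a nested union of narrow ideals of $Q_t$, and hence a narrow ideal. Call two incomparable edges of some $R_\Gamma$ *twins*. Given $\Gamma$, each twin determines its partner.

Let $E_0$ be the set of all minimal elements of the posets $Q_t\setminus R_\Gamma$. It is finite, since the widths are finite. For $X\in\Gamma$ we have $Q_t\setminus R_\Gamma\subseteq\Phi(X)$, and therefore

$$\text{every essential edge of }X\in\Gamma\text{ lies in }R_\Gamma\cup E_0.\tag{2}$$

Thus $X$ has at most two essential edges outside $E_0$. If it has two, they are twins.

**Effatum 3.2.2.** *For all but finitely many twins $(r,Y)$, the concept $Y$ has exactly one essential edge outside $E_0$, and this edge is again a twin.*

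*Approbatio.* Let $(r,Y)$ and $(s,Z)$ be partners in $R_\Gamma$. Since partners determine each other, we may disregard the cases in which $Y$ or $Z$ belongs to a fixed finite set. Each type has at most one member $X$ with $D(X)=\{X\}$. So assume that neither $Y$ nor $Z$ is of this kind.

Take $Y'\in D(Y)\setminus\{Y\}$. The edge $(r,Y')$ lies in $R_\Gamma$, and by narrowness it is comparable with $(s,Z)$. It cannot be above $(s,Z)$, because then $(r,Y)$ would be too. Hence $r=s$ and $Y'\sqsubseteq Z$. Symmetrically, every member of $D(Z)\setminus\{Z\}$ is subsumed by $Y$. In particular, $Y$ and $Z$ have the same type $u$.

As $Y$ and $Z$ are incomparable, $Y$ has an essential edge $y\in R(Z)$, and $Z$ has an essential edge $z\in R(Y)$. The filters $\Phi(Y)$ and $\Phi(Z)$ show that $y$ and $z$ are incomparable.

For every $a\in R(Z)$ we have $Z\sqcap\exists a\sqsubseteq Y$, which forces $a\sqsubseteq y$. So $R(Z)=\{a\in Q_u\mid a\sqsubseteq y\}$, and $Z$ is determined by $u$ and $y$. We may therefore also assume that $y\notin E_0$.

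We have $(r,Y)\in R(G)$ for some $G\in\Gamma$. Thus $Y$ is a child of $G\sqcap\exists r.Y\in N_K$, and so it belongs to one of our chains, say $\Delta$. Now $y\in R_\Delta$ by (2), and $z\in R(Y)\subseteq R_\Delta$. Hence $y$ and $z$ are twins. A further essential edge of $Y$ outside $E_0$ would lie in $R_\Delta$, differ from $z$, and be incomparable with $y$. This contradicts narrowness. □

Let $E_1$ consist of $E_0$ and the exceptional twins. In a normal form, prune every subtree that is reached by an edge from $E_1$. Down to level $K$, the branching is at most $w$. From level $K$ on, a remaining node branches only into two twins, and by the Effatum only a path remains below a twin. So the pruned tree has at most $2w^K$ nodes per level.

To recover a representative, we attach to each remaining node its pruned subtrees, of which there are at most $w$, and the tree of its $\hat t$. These attachments come from a finite set, so together they add at most $c$ nodes per remaining node, for some constant $c$. A level meets only attachments that start on the preceding $c$ levels. Hence $B:=2w^K(1+c^2)$ suffices. □

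## 3.3. AUTOMATIC PRESENTATIONS

Encode a $B$-thin description tree as a word whose $i$th letter lists the nodes of level $i$, with their labels, parents, and incoming roles. The valid codes form a regular language.

**Lemma 3.3.1.** *From any $\mathcal T$ and $B$ one can compute a synchronous automaton that recognizes subsumption between $B$-thin concept descriptions. If every concept has a $B$-thin representative, then $\mathbb A_\mathcal T$ is automatic.*

*Approbatio.* Regular languages are closed under reversal, so we may read the two padded codes from the deepest level upwards. Identify each node with the description rooted there. For all nodes $X,X'$ on the current level of the two trees, the automaton stores $\mathsf{tp}(X)$, the set $\{E\in S\mid E\sqsubseteq X\}$, and whether $X\sqsubseteq X'$.

The type of a node is determined by its label, its outgoing roles, and the types of its successors. By Lemma 2.3.2, $X\sqsubseteq X'$ holds exactly if the label of $X'$ is contained in $\mathsf{tp}(X)$ and, for each $r$-successor $Y'$ of $X'$,

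- some $r$-successor $Y$ of $X$ satisfies $Y\sqsubseteq Y'$, or
- some $\exists r.E\in\mathsf{tp}(X)$ satisfies $E\sqsubseteq Y'$.

The same test, without the first alternative, applies to $X\in S$. So the stored data on one level, together with the input, determine those on the level above.

Equality and $\sqcap$ are first-order definable from $\sqsubseteq$, and constants are given by fixed words. The operation $\exists r.$ shifts a code by one level and preserves thinness, so its graph is recognizable as well. □

## 3.4. UNDECIDABILITY

**Lemma 3.4.1.** *Let $Q_t$ have infinite width. For every $n$, it contains edges $x_{ij}$ with $0\le i,j\le n$ such that $x_{ij}\sqsubseteq x_{kl}$ exactly if $i\ge k$ and $j\ge l$. Moreover, the infimum of $x_{ij}$ and $x_{kl}$ in $Q_t$ is $x_{\max(i,k),\max(j,l)}$.*

*Approbatio.* For some role name $r$ and type $u$, the set $F:=\{Y\in L_u\mid(r,Y)\in Q_t\}$ has infinite width. We first find some $G\in F$ and $n$-element sets $\mathbf A,\mathbf B\subseteq R(G)$ such that every member of $\mathbf A$ is incomparable with every member of $\mathbf B$.

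Assume first that some $X\in F$ has at least $2n+|S|$ essential edges. For each $E\in S$ with $E\sqsubseteq\hat u$ and $E\not\sqsubseteq X$, keep one essential edge $a$ with $E\not\sqsubseteq\exists a$. Let $G$ be the conjunction of $\hat u$ and the kept restrictions. Then $G$ has type $u$ and subsumes the same members of $S$ as $X$ does. Hence $G\in F$. The other essential edges of $X$ form an antichain of size at least $2n$ in $R(G)$, from which we take $\mathbf A$ and $\mathbf B$.

Otherwise, the number of essential edges is bounded on $F$. Take a large antichain $X_1,X_2,\dots$ in $F$, and number the essential edges of each member. For $i<j$, choose an essential edge of $X_i$ outside $\Phi(X_j)$ and one of $X_j$ outside $\Phi(X_i)$. Color $\{i,j\}$ with the pair of their numbers. Ramsey's theorem yields, after renumbering, concepts $X_1,\dots,X_{2n+1}$ and edges with

$$a_i\in\Phi(X_i)\setminus\Phi(X_j),\qquad b_j\in\Phi(X_j)\setminus\Phi(X_i)\qquad(i<j).$$

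The $a_i$ are distinct, the $b_j$ are distinct, and $a_i$ is incomparable with $b_j$ for $i<j$. Take $G:=X_{n+1}$, $\mathbf A:=\{a_1,\dots,a_n\}$, and $\mathbf B:=\{b_{n+2},\dots,b_{2n+1}\}$.

In both cases, enumerate $\mathbf A$ and $\mathbf B$ so that no edge is below a later one. Let $X_{ij}$ be the conjunction of $G$, the first $i$ restrictions from $\mathbf A$, and the first $j$ from $\mathbf B$. Then $\Phi(X_{ij})$ contains no other members of $\mathbf A\cup\mathbf B$. As $D(G)\subseteq F$, the edges $x_{ij}:=(r,X_{ij})$ are as required. □

**(Gurevich and Koryakov, 1972).** *No decidable set contains all finite domino systems that tile some torus and excludes all those that do not tile the plane.* □

**Propositio 3.4.2.** *If $\mathcal T$ does not have finite breadth, then the theory of $\mathbb H_\mathcal T$ is undecidable.*

*Approbatio.* Let $Q_t$ have infinite width. The set $L_t$ is definable with the members of $S$ as parameters. By Corollarium 2.3.3, we can thus quantify over the elements and the finite antichains of $Q_t$.

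With the edges from Lemma 3.4.1, consider the antichain of the $p_i:=x_{i,n-i}$. For $i\le j$, the infimum $p_i\wedge p_j$ is $x_{j,n-i}$. This has three consequences.

- The edge $p_i\wedge p_j$ determines $\{i,j\}$.
- For fixed $d$, the edges $p_i\wedge p_{i+d}$ form an antichain.
- We have $i\le j$ exactly if $p_0\wedge p_j\sqsubseteq p_0\wedge p_i$.

Suppose that, in a set of pairs $(i,j)$, the difference $j-i$ takes just one positive and one negative value. Then the corresponding relation on the $p_i$ is defined by a fixed formula from $p_0$ and two antichains, which hold the infima of the ascending and of the descending pairs. Every subset of the $p_i$ is an antichain, so it has a code too.

For $m\ge2$, take $n=m^2-1$ and number the cell $(x,y)$ of the $m\times m$ torus by $x+my$. The horizontal successor has the differences $1$ and $1-m$. The vertical successor has the differences $m$ and $m-m^2$. Hence all colored tori are definable by fixed formulas, using one further parameter per color.

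Given a domino system, form the sentence stating that, for some values of all parameters, these formulas define a non-empty set with two commuting total functions and a coloring that obeys the domino constraints. If the system tiles a torus, it tiles a square one, and the sentence is true. If the sentence is true, iterating the two functions yields a tiling of $\mathbb N^2$, and by compactness one of the plane. The cited theorem completes the proof. □

## 3.5. THE DICHOTOMY

**Theorema 3.5.1.** *For every $\mathcal{EL}$ TBox $\mathcal T$ over a finite signature, the following statements are equivalent.*

1. *$\mathcal T$ has finite breadth.*
2. *For some $B$, every concept has a $B$-thin representative.*
3. *$\mathbb A_\mathcal T$ is automatic.*
4. *The first-order theory of $\mathbb A_\mathcal T$ is decidable.*
5. *The first-order theory of $\mathbb H_\mathcal T$ is decidable.*
6. *$\mathcal T$ has finite VC dimension.*

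*Approbatio.* Propositio 3.2.1 and Lemma 3.3.1 give $1\Rightarrow2\Rightarrow3$. The implications $3\Rightarrow4\Rightarrow5$ are clear. Propositio 3.4.2 gives $5\Rightarrow1$, and Lemma 3.1.2 gives $1\Leftrightarrow6$. □

**Corollarium 3.5.2.**

1. *Finite breadth is a semi-decidable property of $(\Sigma,\mathcal T)$.*
2. *If there are a role name and three pairwise incomparable large concepts, then $\mathcal T$ does not have finite breadth.*

*Approbatio.* For $B\ge1$, all concepts have $B$-thin representatives exactly if every conjunction of two $B$-thin descriptions has one. Such conjunctions are $2B$-thin. So this is a first-order statement about the automatic order of $2B$-thin descriptions, with a predicate for the $B$-thin ones. We test it for $B=1,2,\dots$.

If $P$ is a finite poset of large concepts, then $\{r\}\times P\subseteq Q_S$. By Corollarium 2.3.3, $P^+$ is again realized by large concepts. By Lemma 2.2.2, three incomparable large concepts thus force $Q_S$ to have infinite width. □

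# 4. TRUE ARITHMETIC

## 4.1. INTERPRETING THE NATURAL NUMBERS

By *true arithmetic* we mean the first-order theory of $(\mathbb N,+,\cdot)$.

**Definitio 4.1.1.** $\mathcal T$ is *forked* if there is a concept $C$ such that $\{X\mid X\not\sqsubseteq C\}$ has no lower bound in $L$. △

**Lemma 4.1.2.** *If there are two distinct role names and $L$ has no least element, then $\mathcal T$ is forked.*

*Approbatio.* Since $\hat S$ is not least, some concept $X_0$ is large. Let $r\ne s$ be role names. By Lemma 2.3.2, no $\exists s.X$ is subsumed by $\exists r.X_0$. If $Z$ were a lower bound of all $\exists s.X$, then $Z^\circ$ would be least by (1). □

The second assumption is needed. Consider $\{\exists s.\top\sqsubseteq\exists r.A,\ A\sqsubseteq\exists s.A\}$ over $\{A,r,s\}$. Here $A$ is least, and $\exists s.X\sqsubseteq\exists r.Y$ always holds. By induction on the role depth, the hierarchy is a chain, so its theory is decidable.

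The next proof uses the known fact that finite sets with equinumerosity over a long chain suffice for multiplication, cf. Klaedtke and Rueß (2003).

**Theorema 4.1.3.** *If $\mathcal T$ is forked, then the theories of $\mathbb H_\mathcal T$ and $\mathbb A_\mathcal T$ are many-one equivalent to true arithmetic.*

*Approbatio.* Both theories reduce to true arithmetic, since the structures are computable. It remains to reduce true arithmetic to the theory of $\mathbb H_\mathcal T$.

Let $C$ witness that $\mathcal T$ is forked. Then $L$ has no least element, so it is infinite and there is a role name $r$. By (1),

$$\text{for every }Z\text{ there is some }X\not\sqsubseteq C\text{ with }Z\not\sqsubseteq\exists r.X.\tag{3}$$

The type $S$ admits all edges. So for $Z\sqsubseteq\hat S$ we have $D(Z)={\downarrow}Z$ and $R(Z)=\{a\mid Z\not\sqsubseteq\exists a\}$. Furthermore,

$$Z\sqcap\exists a\sqsubseteq\exists b\quad\text{if, and only if,}\quad Z\sqsubseteq\exists b\ \text{ or }\ a\sqsubseteq b.\tag{4}$$

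*Parameters.* Let $G\sqsubseteq\hat S$ be arbitrary. By (3), and by passing to subsumees, choose $Y\sqsubseteq\hat S$ with $(r,Y)\in R(G)$, and then $C'\sqsubseteq C\sqcap\hat S$ with $(r,C')\in R(Y)$.

In ${\downarrow}G\cong\mathsf{Fin}(R(G))$, the irreducibles below $p:=G\sqcap\exists r.Y$ form a copy of ${\downarrow}Y$, and we can quantify over its finite antichains. In this copy of ${\downarrow}Y\cong\mathsf{Fin}(R(Y))$, the irreducibles below $q:=G\sqcap\exists r.(Y\sqcap\exists r.C')$ form a copy of ${\downarrow}C'$. We work with these copies from now on.

The *value* of $Z\sqsubseteq Y$ is the least $X\sqsubseteq C'$ with $Z\sqsubseteq\exists r.X$, if it exists. For a finite antichain $U$ of ${\downarrow}Y$, let $\mathsf{Set}(U)$ be the set of values of its members. Both notions are definable from $G,p,q$.

*Finite sets.* Let $\{X_1,\dots,X_n\}$ and $\{X'_1,\dots,X'_n\}$ be $n$-element subsets of ${\downarrow}C'$, each enumerated so that no member is below an earlier one. Put $V:=Y\sqcap\bigsqcap_i(\exists r.X_i\sqcap\exists r.X'_i)$. By (3), successively choose $M_1,\dots,M_n\not\sqsubseteq C$ with

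$$V\sqcap\exists r.M_1\sqcap\dots\sqcap\exists r.M_{i-1}\not\sqsubseteq\exists r.M_i.$$

Define

$$Z_i:=Y\sqcap\exists r.X_i\sqcap\exists r.M_1\sqcap\dots\sqcap\exists r.M_i,$$

and define $Z_i'$ likewise from $X_i'$. By (4), the value of $Z_i$ is $X_i$. For $i<j$ we have $Z_j\not\sqsubseteq\exists r.X_i$ and $Z_i\not\sqsubseteq\exists r.M_j$. Hence the $Z_i$ form an antichain, and so do the $Z'_i$. Moreover, $Z_i\sqcap V\equiv Z_i'\sqcap V$, and these concepts form a strictly descending chain.

Thus every finite subset of ${\downarrow}C'$ is some $\mathsf{Set}(U)$. Given antichains $U,U'$ and an element $V$, link the value of $Z\in U$ to the value of $Z'\in U'$ whenever $Z\sqcap V\equiv Z'\sqcap V$. Two finite sets are equinumerous exactly if, for some $U,U',V$, this relation is a bijection between them. So equinumerosity is definable.

*Numbers.* Represent natural numbers by finite sets modulo equinumerosity. Addition is disjoint union. For $m,n>0$, we have $k=mn$ exactly if some $k$-element chain can be cut, by $n$ marked end points, into consecutive segments of size $m$. This is expressible. Chains of all finite lengths exist in ${\downarrow}C'$, because $L$ has no least element.

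*Removing the parameters.* Let $\mathsf{Good}(G,p,q)$ be the first-order formula with the following content.

- The above formulas define a model of the finitely axiomatized theory $\mathsf{PA}^-$ of discretely ordered semirings.
- Antichains with the same $\mathsf{Set}$ represent the same number.
- Every number below that of $U$ is represented by some $U'$ with $\mathsf{Set}(U')\subseteq\mathsf{Set}(U)$.

We have shown that every $G\sqsubseteq\hat S$ has good $p,q$. Conversely, let $G\sqsubseteq\hat S$ and let $p,q$ be any good parameters. All coded antichains are finite, and hence so is each $\mathsf{Set}(U)$. Every number then has finitely many predecessors, so the model is standard. An arithmetical sentence with translation $\varphi$ is therefore true exactly if

$$\mathbb H_\mathcal T\models\forall z\ \exists G\sqsubseteq z\ \exists p,q\ (\mathsf{Good}(G,p,q)\wedge\varphi(G,p,q)).$$

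For the *if* direction, take $z=\hat S$. □

## 4.2. DEFINABLE RELATIONS

Call $\mathcal T$ *locally finite* if every concept has only finitely many subsumers in $L$. Call a relation on $L$ *arithmetical* if the corresponding relation on Gödel numbers of concept descriptions is.

**Propositio 4.2.1.** *Let $\mathcal T$ be forked and locally finite. A relation on $L$ is first-order definable in $\mathbb A_\mathcal T$ if, and only if, it is arithmetical.*

*Approbatio.* Definable relations of a computable structure are arithmetical. For the converse, use the interpretation above; its parameters are now closed terms.

In the construction for finite sets, the chain of the $Z_i\sqcap V$ orders the values definably. The position of a value is the cardinality of an initial segment. So we can quantify over enumerations of finite subsets of ${\downarrow}C'$, and every finite subset has one. An enumeration together with a number that codes a list of positions describes a finite sequence, and every finite sequence in ${\downarrow}C'$ arises in this way.

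By (4), the definable map $X\mapsto C'\sqcap\exists r.X$ is injective on $\{X\mid C'\not\sqsubseteq\exists r.X\}$. By (1) and local finiteness, this set misses only finitely many concepts, to which we assign reserved entries in the list. Hence we can quantify over finite sequences in $L$.

Now "$X$ is the concept with Gödel number $n$" is definable: some sequence assigns elements to all subconcepts of the $n$th description, respects the constructors, and ends with $X$. Through this relation, every arithmetical relation becomes definable. □

# 5. LOCALLY FINITE AND CYCLE-RESTRICTED TBOXES

## 5.1. AN UPPER BOUND

If $\mathcal T$ is locally finite, then a subset of $L$ has a lower bound exactly if it is finite. So $\mathcal T$ is forked exactly if some concept is incomparable with infinitely many concepts. Furthermore, all but finitely many concepts are large.

The following proof combines a locality argument in the style of Gaifman (1982) with an observation of Büchi and Landweber (1969) on computable $\omega$-words.

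**Propositio 5.1.1.** *If $\mathcal T$ is locally finite and not forked, then the theory of $\mathbb A_\mathcal T$ is computable from $\emptyset''$.*

*Approbatio.* We may assume that $L$ is infinite, so that it has no least element. By Lemma 4.1.2, there is exactly one role name $r$.

*Blocks.* Let $d(X)$ be the least role depth of a representative of $X$. As $\mathcal T$ is not forked, there is some $c\ge1$ such that every $X$ with $d(X)\ge c$ is large and subsumed by $\hat S$. If $d(X)>0$, then $X\sqsubseteq\exists r.X'$ for some $X'$ with $d(X')=d(X)-1$. Induction on the role depth of $Y$ now shows that

$$d(X)\ge d(Y)+c\quad\text{implies}\quad X\sqsubseteq Y.$$

A large $X$ is a child of $\exists r.X$, so $d(\exists r.X)=d(X)+1$. For all other $X$, both $d(X)$ and $d(\exists r.X)$ are at most $c$.

Put $\beta(X):=\lfloor d(X)/c\rfloor$. The fibers of $\beta$ are finite and can be listed effectively. Since $\sqcap$ is definable, we may assume that the atomic formulas are $x\sqsubseteq y$, $x=y$, $\exists r.x=y$, and unary predicates for the constants. If $|\beta(x)-\beta(y)|\ge2$, then the truth of each binary atom depends only on the sign of $\beta(x)-\beta(y)$.

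*Locality.* A formula is *local* if each quantified variable $z$ is restricted by a condition $\beta(z)=\beta(x)+j$, where $j\in\mathbb Z$ and $x$ is a free variable. We call $x$ the *anchor* of $z$; a free variable is its own anchor. An *index formula* is a first-order formula over $(\mathbb N,<)$ with computable unary predicates, evaluated at the $\beta$-values of the free variables.

We claim that every formula is effectively equivalent to a Boolean combination of local formulas and index formulas. It suffices to treat $\exists y\,(\lambda\wedge\theta)$, where $\lambda(\bar x,y)$ is local and $\theta$ is an index formula. Let $\rho$ bound the offsets $|j|$ in $\lambda$. We split into finitely many cases.

- Let $\beta(y)=\beta(x_i)+j$ with $|j|\le2\rho+1$. Then $\theta$ becomes an index formula in $\bar x$. Moving the anchor $y$ to $x_i$ makes $\exists y\,\lambda$ local.
- Otherwise, fix the signs of all $\beta(y)-\beta(x_i)$, and add the case conditions to $\theta$. Every atom that connects a variable anchored at $y$ with one anchored at some $x_i$ has a known truth value. After substituting these values, we can rearrange $\lambda$, from the innermost quantifier outwards, into a disjunction of formulas $\lambda'(\bar x)\wedge\lambda''(y)$ with both parts local. The predicate "some $y$ with $\beta(y)=n$ satisfies $\lambda''$" is computable. Using it, the quantifier on $y$ becomes a quantifier on $n$ inside an index formula.

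*Sentences.* Every sentence is thus effectively equivalent to a first-order statement about a computable $\omega$-word. Such a statement can be translated into a deterministic Muller automaton (McNaughton, 1966). Whether the run visits a given state infinitely often is a $\Pi^0_2$ question, which $\emptyset''$ answers. □

## 5.2. THE TRICHOTOMY

**Theorema 5.2.1.** *For a locally finite TBox over a finite signature, exactly one of the following statements holds.*

1. *$L$ has finite width, and the theories of $\mathbb H_\mathcal T$ and $\mathbb A_\mathcal T$ are decidable.*
2. *$L$ has infinite width, each concept is incomparable with only finitely many others, and both theories are undecidable but computable from $\emptyset''$.*
3. *Some concept is incomparable with infinitely many others, and both theories are many-one equivalent to true arithmetic.*

*Approbatio.* Without role names, $L$ is finite. Otherwise $Q_S$ contains a copy of the cofinite set of large concepts, and every $Q_t$ is contained in $\Sigma_\mathsf R\times L$. So finite breadth amounts to finite width of $L$. Apply Theorema 3.5.1, Theorema 4.1.3, and Propositio 5.1.1. □

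A TBox is *cycle-restricted* if $C\sqsubseteq\exists w.C$ holds for no concept $C$ and no non-empty role word $w$ (Baader, Borgwardt, and Morawska, 2012). For such a TBox, every $C$ has a most specific consequence in $\mathcal{EL}$: a description $C^\mathcal T$ such that $C\sqsubseteq D$ exactly if $C^\mathcal T$ is subsumed by $D$ without a TBox (Kriegel, 2019, Sections 2.9 and 3.4). The subsumers of $C$ thus have bounded role depth, and so cycle-restricted TBoxes are locally finite.

**Propositio 5.2.2.** *Given $\Sigma$ and a cycle-restricted TBox, one can decide which case of Theorema 5.2.1 applies. Case 3 applies exactly if $|\Sigma_\mathsf R|\ge2$, or if $\Sigma_\mathsf R=\{r\}$ and $\exists r^{|S|}.\top\not\sqsubseteq A$ for some concept name $A$.*

*Approbatio.* Without role names, Case 1 applies. For a role name $r$, the concepts $\exists r^n.\top$ have no lower bound. With two role names, Lemma 4.1.2 therefore gives Case 3.

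Let $r$ be the only role name. The types of the $\exists r^n.\top$ increase, and each determines the next, so they are constant from $n=|S|$ on. If the final type misses a concept name $A$, then $A$ witnesses that $\mathcal T$ is forked. Otherwise, induction shows that $\exists r^{n+|S|}.\top$ is subsumed by every description of role depth at most $n$. So is every description of role depth at least $n+|S|$, and hence $\mathcal T$ is not forked.

To separate Cases 1 and 2, run the semi-decision procedure of Corollarium 3.5.2 in parallel with a search for three pairwise incomparable large concepts. Exactly one of them succeeds. □

**Corollarium 5.2.3.** *For the empty TBox, both theories are decidable if $\Sigma$ contains no role name or consists of a single role name. For every other finite signature they are equivalent to true arithmetic, and the algebra defines exactly the arithmetical relations.*

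*Approbatio.* In the two exceptional cases, $L$ is finite or a chain. Otherwise apply Propositiones 5.2.2 and 4.2.1. □

Over these other signatures, comparisons of Kriegel's ranks and distances are therefore first-order definable from the concept constructors.

The threshold between two and three concept names now reappears as a threshold of decidability.

**Propositio 5.2.4.** *The TBox $\mathcal T_k:=\{\exists r.\top\sqsubseteq A_1\sqcap\dots\sqcap A_k\}$ over $\{A_1,\dots,A_k,r\}$ is cycle-restricted. It falls under Case 1 for $k\le2$ and under Case 2 for $k\ge3$.*

*Approbatio.* The TBox only adds all concept names to the inner nodes of a description tree. So a subsumer never has greater role depth, and $\mathcal T_k$ is cycle-restricted.

Let $\Lambda_n$ be the finite poset of concepts of role depth exactly $n$. Every member of $\Lambda_{n+1}$ is subsumed by all concepts of smaller role depth, so Case 3 is excluded. Moreover, $\Lambda_0$ is the Boolean lattice with $2^k$ elements, and $\Lambda_{n+1}\cong\Lambda_n^+$. For $k\ge3$, the widths are unbounded by Lemma 2.2.2.

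For $k\le2$, the poset $\Lambda_0$ is narrow. A finite narrow poset is a linear sum of singletons and incomparable pairs. Two of its filters are incomparable only if they are generated by the two members of one pair. Hence all $\Lambda_n$ are narrow, and $L$ has width at most 2. □

# 6. CONCLUSION

Over a finite signature, finite breadth separates the $\mathcal{EL}$ TBoxes with a decidable theory of subsumption from all others. On the decidable side, a single automata construction solves every inference problem that is first-order definable from subsumption and the constructors. On the other side, no such general method exists, even for the bare order. For the empty TBox over a role name and one further symbol, the theory is as hard as true arithmetic.

Three questions remain open. For arbitrary TBoxes we have shown only that finite breadth is semi-decidable. We have not determined the exact Turing degree in Case 2 of Theorema 5.2.1. Finally, we do not know whether the gap between $\emptyset''$ and true arithmetic persists for TBoxes that are neither locally finite nor forked.
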